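\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Csum}{C_{\mathrm{sum}}}

\begin{document}
\title{Interference Alignment with Random Link-Strength Exponents Needs Doubly Exponential SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of $\log\log P$, where $P$ is the Signal to Noise Ratio (SNR), at which a large Gaussian Interference Channel (GIC) with random link strengths starts to deliver $\frac K2$ Degrees-Of-Freedom (DOF) to its $K$ users. The gains are real and constant, and each receiver is in one of $J$ known states, $J=1$ being the ordinary GIC. Cross links are received at powers $P^{\alpha}$. The exponents $\alpha\in[0,1]$ are independent, with bounded densities that are bounded away from zero on a fixed interval $[1-\gamma,1]$. As $K$ and $P$ grow, the following holds with high probability. If $K^2J=o(\log\log P)$, the sum capacity is asymptotic to $\frac K4\log P$ and is attained by real interference alignment. If $K^2J/\log\log P\to\infty$, every code, linear or not and of any block length, misses this value by a constant factor. For $\gamma=1$ and $K\le\log P$, the sum capacity is at most a constant times $(K^{5/6}+\sqrt{(\log\log P)/J})\log P$. The converse rests on a dimension-free inequality between the Fisher information of a sum and the estimation errors of its summands.
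\end{abstract}

\begin{IEEEkeywords}
Interference channels, interference alignment, compound channels, Fisher information.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nterference} alignment promises a throughput that grows linearly with the number of users sharing a channel. Cadambe and Jafar \cite{CJ} obtained $\frac K2$ DOF for the $K$-user GIC with varying gains. Motahari, Oveis-Gharan, Maddah-Ali, and Khandani \cite{RIA} reached the same value for almost all constant gains by real interference alignment, and explicit conditions on the gains were given in \cite{WSV,SB}. The technique also tolerates any finite number of possible states at each receiver \cite{GJW,MA}. In all of these results the network is fixed before the SNR tends to infinity. The scheme of \cite{RIA} sends a number of streams that is at least exponential in $K^2$, so it needs an SNR that is doubly exponential in $K^2$. The DOF does not tell us whether the scheme or the channel is responsible for this.

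The known bounds do not decide the question either. Li and \"Ozg\"ur \cite{LO} bound the channel diversity needed for alignment, but only for vector space schemes. The bandwidth of order $K^{2K^2}$ in \cite{GTY} is the requirement of particular constructions. Constant-gap approximations are available, outside an outage set, for the two-user $X$ channel \cite{NM} and the symmetric GIC \cite{OEN}. Converses below $\frac K2$ for arbitrary codes are known for rational gains \cite{EO}, which have measure zero, and for gains that have a bounded density given the knowledge of the transmitters \cite{DJ}, which excludes perfectly known and finite-state channels. We are not aware of an earlier converse that locates the SNR needed by $K$ users.

In this paper, we locate it for channels whose link strengths are random on the decibel scale used for generalized DOF \cite{ETW}. Every direct link has SNR $P$. Each receiver has $J\ge1$ possible states. In each state, each of its cross links has an arbitrary sign and is received at power $P^{\alpha}$. We fix $\gamma,p\in(0,1]$ and assume the following throughout.
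\begin{description}
\item[(A)] The $K(K-1)J$ exponents $\alpha$ are independent and lie in $[0,1]$. Their densities are at most $1/p$ everywhere and at least $p$ on $[1-\gamma,1]$.
\end{description}
The gains are drawn once, and the code may depend on all of them. Logarithms are natural, $\Csum$ is the sum capacity, and
\[
\lambda=\log\log P .
\]
Both $K$ and $J$ may depend on $P$. ``With high probability'' means with probability tending to one as $P\to\infty$. We prove the following two theorems.

\begin{theorem}\label{thm:threshold}
Assume (A) and let $K\to\infty$ as $P\to\infty$.
\begin{enumerate}
\item[(a)] If $K^2J/\lambda\to0$, then $\Csum/(\frac K4\log P)\to1$ in probability.
\item[(b)] There is $\epsilon_0>0$, depending only on $\gamma$ and $p$, such that if $K^2J/\lambda\to\infty$, then $\Csum\le(1-\epsilon_0)\frac K4\log P$ with high probability.
\end{enumerate}
\end{theorem}

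When the strengths cover the whole range between the noise and the direct links, linear growth itself ends at this threshold.

\begin{theorem}\label{thm:collapse}
Assume (A) with $\gamma=1$, and let $2\le K\le\log P$. There are $c,C>0$, depending only on $p$, such that with high probability
\[
c\,\min\Big\{K,\;1+\sqrt{\lambda/J}\Big\}\;\le\;\frac{\Csum}{\log P}\;\le\;C\Big(K^{5/6}+\sqrt{\lambda/J}\Big).
\]
\end{theorem}

\begin{remark}
For $J=1$, Theorem \ref{thm:threshold} places the onset of $\frac K2$ DOF at $P=\exp\exp(\Theta(K^2))$. If also $\gamma=1$ and $K\le\lambda^{3/5}$, then Theorem \ref{thm:collapse} and the single-user bound show that $\Csum$ has exact order $\min\{K,\sqrt{\log\log P}\}\log P$. In this range no code beats real interference alignment by more than a constant factor.
\end{remark}

\begin{remark}
The spread $\gamma$ may be arbitrarily small, but it is fixed. Our converse does not cover gains drawn from a distribution that is independent of $P$, and the threshold for that case is left open. We do not compute $\epsilon_0$, and we do not claim that the exponent $\frac56$ is optimal.
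\end{remark}

\section{Alignment Across Signal Levels}\label{sec:tools}
The converse is built from three facts:
\begin{enumerate}
\item Random link strengths mix the levels of the signals.
\item A level at which many independent signals are active is filled by their sum.
\item A common change of coordinates spreads this activity over all directions that matter.
\end{enumerate}

A simplified picture, which is not used in the proofs, explains the threshold. Suppose that each user occupies a subset of $\ell\approx\log_2P$ binary digits and that each cross link shifts this subset by a random amount. Unless the shifts conspire, the shifted subsets cover nearly all digits at each receiver. To conspire, the $K^2J$ shifts must have correlated phases at one of the $\ell$ frequencies. At a given frequency this has probability $e^{-\Theta(K^2J)}$, so it requires $K^2J=O(\log\ell)$. The work lies in making sense of occupied digits for an arbitrary code in $\mathbb R^n$, with constants that do not depend on $n$.

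Several ideas here have precedents. Studying sums scale by scale follows Hochman's inverse theorem for entropy \cite{Ho}, whose constants depend on the dimension. The mixing of a group by logarithmically many random shifts is due to Alon and Roichman \cite{AR}. Subspaces were replaced by matrices under the Frobenius norm in \cite{LZ}, and our change of coordinates is modeled on those of Barthe \cite{Ba} and Forster \cite{Fo}.

We first fix notation. Let $V\in\mathbb R^n$ have a finite second moment and let $Z$ be an independent standard Gaussian vector. For a positive definite matrix $S$, put
\[
I_V(S)=I(V;S^{1/2}V+Z),\qquad H_V(S)=I_V(S)-\tfrac12\log\det S .
\]
Up to an additive constant, $H_V(S)$ is the differential entropy of $V+S^{-1/2}Z$. A scalar argument $s$ stands for $s\Id$. Define
\[
\Gamma_V(s)=s\,\E\Cov(V\mid\sqrt sV+Z)=\E\Cov(Z\mid\sqrt sV+Z),\qquad Q_V(s)=\Id-\Gamma_V(s).
\]
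Both matrices lie between $0$ and $\Id$ in the semidefinite order. The first measures the activity of $V$ at SNR $s$. The second is the Fisher information matrix of $\sqrt sV+Z$ and measures the room that $V$ leaves free. Note that $\Gamma_{hV}(s)=\Gamma_V(h^2s)$ for real $h\neq0$. We use the following standard facts. The first is the I-MMSE relation \cite{GSV,PV}, and the others follow from the chain rule, data processing, and the Gaussian capacity bound.
\begin{description}
\item[F1] The gradient of $I_V(S)$ is $\frac12\E\Cov(V\mid S^{1/2}V+Z)$. In particular, $sI_V'(s)=\frac12\tr\Gamma_V(s)$.
\item[F2] $I_V$ is nondecreasing and $H_V$ is nonincreasing. Also, $I_V(S+S')\le I_V(S)+I_V(S')$ and $I_V(s)\le\frac n2\log(1+\frac sn\tr\Cov V)$.
\item[F3] For independent $V$ and $W$, the difference $I_{V+W}(S)-I_W(S)=I(V;S^{1/2}(V+W)+Z)$ is nondecreasing in $S$ and lies in $[0,I_V(S)]$.
\item[F4] $\Gamma_V(s)/s$ is nonincreasing and $sQ_V(s)$ is nondecreasing. For independent $V$ and $W$, we have $Q_{V+W}(s)\le Q_W(s)$.
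\end{description}
Let $\ell=\lceil\log_2P\rceil$ and $\beta=P^{1/\ell}\in[\sqrt2,2]$. Integrating F1 with the help of F4 gives
\begin{align}
I_V(\beta s)-I_V(s)&\le\tfrac12\tr\Gamma_V(s),\label{eq:up}\\
I_V(s)-I_V(s/\beta)&\ge\tfrac12(1-\beta^{-1})\tr\Gamma_V(s),\label{eq:down}\\
H_V(s/\beta)-H_V(s)&\le\tfrac12\tr Q_V(s).\label{eq:room}
\end{align}

We begin with mixing. We regard each state of each receiver as a separate receiver $r$, so there are $KJ$ receivers, and $i(r)$ is the user served by $r$. The link from Transmitter $j\ne i(r)$ to Receiver $r$ has exponent $\alpha_{rj}$ and gain $h_{rj}=\pm P^{(\alpha_{rj}-1)/2}$. Its \emph{level} is $a_{rj}=\lfloor\ell(1-\alpha_{rj})\rfloor$. Almost surely $0\le a_{rj}<\ell$, and
\[
\beta^{-a_{rj}-1}<h_{rj}^2\le\beta^{-a_{rj}} .
\]
Let $\mu_{rj}$ be the distribution of $a_{rj}$. By (A), $\mu_{rj}(a)\ge p/\ell$ for $0\le a\le\gamma\ell-1$.

\begin{lemma}\label{lem:mix}
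Let $\Lambda^2=C_0(K+\lambda/J)$, where $C_0$ is a suitable absolute constant. With high probability, the following holds simultaneously for all $n$ and all functions $F_1,\ldots,F_K$ from $\mathbb Z/\ell\mathbb Z$ to $n\times n$ matrices with $0\le F_j(t)\le\Id$. The matrices
\[
D_r(t)=\sum_{j\ne i(r)}\Big(F_j(t-a_{rj})-\sum_a\mu_{rj}(a)F_j(t-a)\Big)
\]
satisfy
\begin{equation}\label{eq:mix}
\frac1J\sum_r\sum_t\|D_r(t)\|_F^2\le\Lambda^2\sum_j\sum_t\tr F_j(t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\omega$ be a primitive $\ell$-th root of unity. For each frequency $m$, let $A(m)$ be the $KJ\times K$ matrix with entries $\omega^{ma_{rj}}-\E\,\omega^{ma_{rj}}$ for $j\ne i(r)$ and $0$ for $j=i(r)$. The Fourier transform of $D_r$ at $m$ is $\sum_jA_{rj}(m)\widehat F_j(m)$. By Parseval's identity and $\|F_j(t)\|_F^2\le\tr F_j(t)$, it suffices to show that every $A(m)$ has operator norm at most $\Lambda\sqrt J$.

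A real $N_1\times N_2$ matrix with independent centered entries bounded by $2$ has norm at most $C_1(\sqrt{N_1}+\sqrt{N_2}+x)$ with probability at least $1-2e^{-x^2}$, where $C_1$ is absolute \cite[Theorem 4.4.5]{Ve}. Apply this to the real and imaginary parts of the $\ell$ matrices, with $x^2=2\log\ell=O(\lambda)$. The total probability of failure is at most $4/\ell$.
\end{IEEEproof}

The second fact comes from the next lemma. It says that activity of $X$ slightly below the noise level, in directions that $W$ leaves free, must reduce the Fisher information. Its proof starts from the projection identity of Blachman \cite{Bl}.

\begin{lemma}\label{lem:two}
Let $W,X\in\mathbb R^n$ be independent, let $0<\kappa\le1$, and put $\Delta=\tr(Q_W(s)-Q_{W+X}(s))$. Then
\[
\tr\big(Q_W(s)\Gamma_X(s/\kappa)\big)\le\Big(\sqrt{\Delta/\kappa}+\sqrt{\kappa n}\Big)\sqrt{\tr\Gamma_X(s/\kappa)} .
\]
\end{lemma}
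\begin{IEEEproof}
By scaling we may take $s=1$. Write $Q=Q_W(1)$ and $\Gamma=\Gamma_X(1/\kappa)$. Let $U=\E[Z\mid W+Z]$ and $U'=\E[Z\mid W+X+Z]$. Then $\E UU^{\mathsf T}=\E UZ^{\mathsf T}=Q$. Since $X$ is independent of $(W,Z)$, we have $U'=\E[U\mid W+X+Z]$, and hence $\E|U-U'|^2=\Delta$.

Split the noise as $Z=\sqrt{1-\kappa}\,Z_0+\sqrt\kappa\,Z_1$, with $Z_0$ and $Z_1$ independent and standard, and put $F=X+\sqrt\kappa Z_1$. Take conditional expectations given $(X,Z_1)$. This turns $U$ into a function $\phi(Z_1)$ of $Z_1$ alone, and $U'$ into a function $\chi(F)$ of $F$ alone. By Jensen's inequality,
\[
\E|\phi(Z_1)-\chi(F)|^2\le\Delta .
\]
Expand $\E[U\mid Z]$ in Hermite polynomials. Its constant term is zero, its linear term is $QZ$, and its squared norm is at most $n$. Conditioning on $Z_1$ replaces $Z$ by $Z_1$ and multiplies the term of degree $k$ by $\kappa^{k/2}$. Therefore
\[
\phi(Z_1)=\sqrt\kappa\,QZ_1+\psi(Z_1),\qquad\E|\psi(Z_1)|^2\le\kappa^2n .
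\]
Finally, let $\xi=Z_1-\E[Z_1\mid F]$. It is orthogonal to every function of $F$, and $\E\xi\xi^{\mathsf T}=\E Z_1\xi^{\mathsf T}=\Gamma$. By the Cauchy--Schwarz inequality,
\[
\sqrt\kappa\,\tr(Q\Gamma)=\E\big[(\phi-\chi-\psi)^{\mathsf T}\xi\big]\le\big(\sqrt\Delta+\kappa\sqrt n\big)\sqrt{\tr\Gamma}.
\]
Dividing by $\sqrt\kappa$ proves the lemma.
\end{IEEEproof}

From now on, $b$ is the least integer with $\beta^b\ge\sqrt K$.

\begin{theorem}\label{thm:fill}
Let $V=V_0+\sum_{j=1}^mh_jV_j$, where $m\le K$ and $V_0,\ldots,V_m\in\mathbb R^n$ are independent with finite second moments. Let $a_j$ be integers with $\beta^{-a_j-1}<h_j^2\le\beta^{-a_j}$. For an integer $t$, put $G=\sum_{j=1}^m\Gamma_{V_j}(\beta^{t+b-a_j})$. Then
\[
\tr\big(Q_V(\beta^t)\,G\big)\le3K^{1/4}\sqrt{n\tr G}.
\]
\end{theorem}
\begin{IEEEproof}
Let $G_j$ be the $j$-th term of $G$, and let $Q_j$ be the matrix $Q$ of $V_0+\sum_{k\le j}h_kV_k$ at SNR $\beta^t$. With $\kappa_j=h_j^2\beta^{a_j-b}\in[\frac1{4\sqrt K},\frac1{\sqrt K}]$, we have $G_j=\Gamma_{h_jV_j}(\beta^t/\kappa_j)$. By F4 and Lemma \ref{lem:two},
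\[
\tr(Q_mG_j)\le\tr(Q_{j-1}G_j)\le\Big(2K^{1/4}\sqrt{\tr(Q_{j-1}-Q_j)}+K^{-1/4}\sqrt n\Big)\sqrt{\tr G_j}.
\]
Sum over $j$, apply the Cauchy--Schwarz inequality, and use $\sum_j\tr(Q_{j-1}-Q_j)\le n$.
\end{IEEEproof}

Theorem \ref{thm:fill} says nothing about directions in which $G$ is small, and a code may carry information in such directions. An example is a block whose second half is an attenuated copy of the first. The third fact removes this difficulty.

\begin{lemma}\label{lem:balance}
Let $X_1,\ldots,X_K\in\mathbb R^n$ satisfy $\E|X_j|^2\le n$, and let $\theta\ge1$. There is a matrix $0<T\le\Id$ with $\tr T^{-1}\le(K+1)Pn$ such that the matrices $\Gamma_j(v)=\Gamma_{T^{1/2}X_j}(\beta^v)$ satisfy
\begin{equation}\label{eq:balance}
\frac1\ell\sum_{j=1}^K\sum_{v=0}^{\ell-1}\Gamma_j(v)=\theta\big(\Id-2T(\Id+T)^{-1}\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
On positive definite matrices, consider
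\[
\Phi(T)=\frac1\ell\sum_j\sum_{v=0}^{\ell-1}I_{X_j}(\beta^vT)+\theta\log\det(\Id+T)-\frac\theta2\log\det T .
\]
The first term is nonnegative. The rest tends to infinity when an eigenvalue of $T$ tends to $0$ or to $\infty$. Hence $\Phi$ has a minimizer $T$. By F1, multiplying $2\nabla\Phi(T)=0$ by $T^{1/2}$ on both sides gives \eqref{eq:balance}. The left side of \eqref{eq:balance} is positive semidefinite, so $T\le\Id$. It is also at most $P\sum_jT^{1/2}\Cov(X_j)T^{1/2}$. Thus $\theta T^{-1}\le P\sum_j\Cov X_j+2\theta\Id$, and taking traces completes the proof.
\end{IEEEproof}

\section{Proof of the Main Theorems}

\subsection{System Model}
Over a block of $n$ channel uses, Receiver $r$, which serves User $i=i(r)$, observes
\begin{equation}\label{eq:model}
Y_r=\sqrt P\,(X_i+W_r)+Z_r,\qquad W_r=\sum_{j\ne i}h_{rj}X_j .
\end{equation}
The noise $Z_r$ is standard Gaussian. The input $X_j\in\mathbb R^n$ is a function of the message of User $j$, the messages are independent and uniform, and $\E|X_j|^2\le n$. All gains are known to all nodes. A rate tuple is achievable if all $J$ receivers of each user can decode its message with vanishing error probability as $n\to\infty$. The sum capacity $\Csum$ is the supremum of the achievable sum rates. We write
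\[
L=\tfrac12\log P=\tfrac\ell2\log\beta ,
\]
so that one half DOF corresponds to the rate $L/2$.

By Fano's inequality, for every channel there are a block length $n$ and independent inputs satisfying the power constraints such that
\begin{equation}\label{eq:fano}
\sum_{i=1}^K\rho_i\ge n(\Csum-1),\qquad\rho_i=\min_{r:\,i(r)=i}I(X_i;Y_r).
\end{equation}
The converses use nothing else about the code. Once $T$ has been chosen by Lemma \ref{lem:balance}, we write $\widehat V=T^{1/2}V$ for any vector $V$.

\subsection{Below the Threshold: $\text{DOF}=\frac K2$ is Achievable}\label{sec:ach}
\begin{theorem}\label{thm:ach}
Assume (A) and fix $\epsilon\in(0,1)$. If $K\ge2$ and $K^2J\log(9/\epsilon)\le\lambda/5$, then with high probability all users can simultaneously achieve the rate $(1-\epsilon)L/2$.
\end{theorem}

We use the monomial directions of \cite{RIA} with two changes. We fix the total degree in the gains of each receiver, which keeps the number of directions at $e^{O(K^2J)}$. We also repeat the directions at many amplitudes, since the monomials now have very different sizes.

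\begin{IEEEproof}
\emph{Directions.} Let $k=\lceil K/\epsilon\rceil$. Let $\mathcal T$ be the set of monomials in the cross gains that have total degree $k$ in the $K-1$ gains of every receiver. Define $\mathcal T_r$ in the same way, but with degree $k+1$ in the gains of Receiver $r$. Then $h_{rj}\mathcal T\subseteq\mathcal T_r$ and $\mathcal T\cap\mathcal T_r=\emptyset$. For large $P$,
\[
N=|\mathcal T|=\binom{k+K-2}{K-2}^{KJ}\le\Big(\frac9\epsilon\Big)^{K^2J}\le L^{1/4},\qquad
N'=|\mathcal T\cup\mathcal T_r|=N\Big(2+\frac{K-2}{k+1}\Big)\le(2+\epsilon)N .
\]
Put $q=\lceil\exp(L^{1/4})\rceil$ and $w=N'\log(3Kq)$. Then $L^{1/4}\le w=O(L^{1/2})$ and $KJ\le\log L$.

For distinct monomials $\tau$ and $\tau'$, the quantity $L^{-1}\log|\tau/\tau'|$ is a nontrivial integer combination of the variables $\alpha_{rj}-1$. It therefore has density at most $1/p$. By a union bound, with probability $1-O(KJL^{-1/4})$ any two members of any $\mathcal T\cup\mathcal T_r$ differ in absolute value by a factor of at least $4Kq$. Assume this. Then, for integers $|c_\tau|\le Kq$ that are not all zero,
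\begin{equation}\label{eq:lead}
\Big|\sum_{\tau\in\mathcal T\cup\mathcal T_r}c_\tau\tau\Big|\ge\frac12\max_{c_\tau\ne0}|\tau| .
\end{equation}

\emph{Signaling.} Let $g_m=U_me^{mw}$ for $m\in\mathbb Z$, with $U_m\in[1,2]$ to be chosen. The \emph{height} of a position $(m,\tau)$ is $mw+\log|\tau|$. Let $\mathcal S_j$ consist of the positions $(m,\tau)\in\mathbb Z\times\mathcal T$ with height in $[3w,L-w]$ for which no $(m,h_{rj}\tau)$ has height in $(0,3w)$. For each $\tau$, each outgoing link excludes at most three values of $m$, so
\[
|\mathcal S_j|\ge N(L/w-5-3KJ)=(1-o(1))NL/w .
\]
In each channel use, Transmitter $j$ sends
\[
x_j=P^{-1/2}\sum_{(m,\tau)\in\mathcal S_j}u_{jm\tau}\,g_m\tau,\qquad u_{jm\tau}\in\{0,\ldots,q-1\}.
\]
Consider any sum $\sum c_{m\tau}g_m\tau$ with $|c_{m\tau}|\le Kq$, over positions in $\mathbb Z\times(\mathcal T\cup\mathcal T_r)$ of height at most $\eta$. Its absolute value is at most $4KqN'e^\eta\le e^{\eta+w}$. In particular $|x_j|\le1$.

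The noiseless signal at Receiver $r$ is such a sum, and its coefficients with $\tau\in\mathcal T$ are the desired symbols. The positions of height at most $0$ contribute at most $e^w$. All other positions that occur have heights in $[3w,L]$, and we call positions with such heights visible.

\emph{Minimum distance.} Draw the $U_m$ independently and uniformly. Consider a nonzero integer array $|c_{m\tau}|\le Kq$ on the visible positions of Receiver $r$ whose highest nonzero position is $(m,\tau)$, of height $\eta$. There are at most $N'((\eta-3w)/w+1)$ visible positions of height at most $\eta$, and hence at most $e^{\eta-2w}$ such arrays. By \eqref{eq:lead}, the coefficient of $U_m$ in the corresponding sum has absolute value at least $e^\eta/2$. So the sum lies in $[-4e^w,4e^w]$ with probability at most $16e^{w-\eta}$.

Each receiver has at most $2L$ visible positions. The union bound over all receivers and arrays is therefore $32KJLe^{-w}<1$. Fix a choice of the $U_m$ for which all these sums exceed $4e^w$ in absolute value. Every receiver then recovers its visible array whenever its noise is at most $e^w$ in absolute value.

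\emph{Rates.} With independent uniform symbols, Fano's inequality shows that the mutual information per channel use between User $i$ and each of its receivers is at least
\[
(1-o(1))|\mathcal S_i|\log q\ge(1-o(1))\frac{N}{N'}L\ge(1-o(1))\frac L{2+\epsilon}.
\]
This exceeds $(1-\epsilon)L/2$ for large $P$. Independent random codebooks, with interference treated as noise, achieve this rate at all $KJ$ receivers.
\end{IEEEproof}

Theorem \ref{thm:ach} gives the lower bound in Theorem \ref{thm:threshold}(a). For the lower bound in Theorem \ref{thm:collapse}, take $\epsilon=\frac12$ and activate $\min\{K,\lfloor\sqrt{\lambda/(5J\log18)}\rfloor\}$ users. If this number is less than two, activate a single user.

\subsection{Above the Threshold, $\gamma=1$: Linear Growth is Not Achievable}
We prove the upper bound in Theorem \ref{thm:collapse} for every channel that satisfies \eqref{eq:mix}. Take inputs as in \eqref{eq:fano}, apply Lemma \ref{lem:balance} with
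\[
\theta=2(K^{5/6}+\Lambda),
\]
and put $S=PT\le P\Id$.

\emph{Step 1: The rate is bounded by the free room.} For $i=i(r)$, F2 and F3 give
\begin{equation}\label{eq:split}
I(X_i;Y_r)=H_{X_i+W_r}(P)-H_{W_r}(P)\le H_{X_i+W_r}(S)-H_{W_r}(P)\le I_{X_i}(S)+H_{W_r}(S)-H_{W_r}(P).
\end{equation}
By \eqref{eq:up}, \eqref{eq:balance}, and $I_{X_i}(T)\le n$,
\begin{equation}\label{eq:coarse}
\sum_iI_{X_i}(S)\le Kn+\tfrac12\theta n\ell .
\end{equation}
To make the shifts cyclic, we add fictitious interference near and below the noise floor. Let $W_r'$ and $W_r''$ be independent copies of $W_r$, let $Z'$ be an independent standard Gaussian vector, and put
\[
V_r=W_r+P^{-1/2}W_r'+P^{-1}W_r''+P^{-1/2}Z' .
\]
By F2 and F3, $H_{W_r}(S)\le H_{V_r}(S)$ and $H_{W_r}(P)\ge H_{V_r}(P)-\frac n2\log(2K)$. By F2 and $\tr S^{-1}\le(K+1)n$,
\[
H_{V_r}(P)\ge H_{V_r}(PS+P\Id)\ge H_{V_r}(PS)-\tfrac12\log\det(\Id+S^{-1})\ge H_{V_r}(PS)-\tfrac n2\log(K+2).
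\]
Write $Q_r(t)=Q_{\widehat V_r}(\beta^t)$. Since $H_{V_r}(S)-H_{V_r}(PS)=H_{\widehat V_r}(P)-H_{\widehat V_r}(P^2)$, \eqref{eq:room} yields
\begin{equation}\label{eq:fine}
H_{W_r}(S)-H_{W_r}(P)\le\frac12\sum_{t=\ell+1}^{2\ell}\tr Q_r(t)+n\log(2K).
\end{equation}

\emph{Step 2: Interference fills the room.} Extend $\Gamma_j(0),\ldots,\Gamma_j(\ell-1)$ periodically. For $\ell<t\le2\ell$, let
\[
G_r(t)=\sum_{j\ne i(r)}\Gamma_j(t+b-a_{rj}).
\]
For large $P$ we have $b<\ell$. Hence, for each $j$, there is $k\in\{0,1,2\}$ with $0\le t+b-a_{rj}-k\ell<\ell$. The vector $\widehat V_r$ contains an independent copy of $\widehat X_j$ with a gain of level $a_{rj}+k\ell$. Theorem \ref{thm:fill} therefore applies with $G=G_r(t)$. Since $\sum_t\tr G_r(t)\le\theta n\ell$ by \eqref{eq:balance}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:QG}
\sum_t\tr\big(Q_r(t)G_r(t)\big)\le3K^{1/4}\sqrt\theta\,n\ell .
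\end{equation}
The Gaussian summand of $V_r$ and F4 give $Q_r(t)\le(\Id+\beta^{t-\ell}T)^{-1}$. Hence
\begin{equation}\label{eq:QT}
\sum_t\tr\big(Q_r(t)T\big)\le n\sum_{t>\ell}\beta^{\ell-t}\le3n .
\end{equation}

Now use Lemma \ref{lem:mix} with $F_j=\Gamma_j$, and abbreviate $D=D_r(t+b)$ and $\vartheta=p\theta/2$. Since $\gamma=1$, we have $\mu_{rj}(a)\ge p/\ell$ for every level $a$. The omitted user $i(r)$ contributes at most $\Id$ to \eqref{eq:balance}. As $\theta\ge2$,
\[
G_r(t)-D\ge p(\theta\Id-2\theta T-\Id)\ge\vartheta\Id-4\vartheta T .
\]
Expanding $(\Id+D/\vartheta)^2\ge0$, we obtain
\[
\Id\le\frac2\vartheta(\vartheta\Id+D)+\frac{D^2}{\vartheta^2}\le\frac2\vartheta G_r(t)+8T+\frac{D^2}{\vartheta^2}.
\]
Take the trace against $Q_r(t)$, which lies between $0$ and $\Id$, and sum over $r$ and $t$. By \eqref{eq:QG}, \eqref{eq:QT}, and \eqref{eq:mix},
\begin{equation}\label{eq:total}
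\frac1J\sum_r\sum_t\tr Q_r(t)\le n\ell\Big(\frac{12K^{5/4}}{p\sqrt\theta}+\frac{4\Lambda^2}{p^2\theta}\Big)+24Kn .
\end{equation}

\emph{Step 3: Conclusion.} We have $\sum_i\rho_i\le\frac1J\sum_rI(X_{i(r)};Y_r)$. Combining \eqref{eq:fano}, \eqref{eq:split}, \eqref{eq:coarse}, \eqref{eq:fine}, and \eqref{eq:total} gives
\[
\Csum\le\frac\ell2\Big(\theta+\frac{12K^{5/4}}{p\sqrt\theta}+\frac{4\Lambda^2}{p^2\theta}\Big)+O(K\log K).
\]
By the choice of $\theta$, the bracket is $O(K^{5/6}+\Lambda)=O(K^{5/6}+\sqrt{\lambda/J})$. The last term is $O(K^{5/6}\log P)$ because $K\le\log P$. This proves Theorem \ref{thm:collapse}.

\begin{remark}
Condition \eqref{eq:mix} involves the gains only through their levels. The upper bound therefore survives any change of the signs, and any change of the magnitudes within their levels. No arithmetic property of the exact gains can restore linear growth.
\end{remark}

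\subsection{Above the Threshold, Any $\gamma>0$: $\text{DOF}=\frac K2$ is Not Achievable}
It remains to prove the upper bounds in Theorem \ref{thm:threshold}. We assume $K\le\log P$ until the last paragraph.

Call a cross link \emph{strong} if its exponent is at least $1-K^{-1/2}$. For large $K$, this has probability at least $pK^{-1/2}$. For each state, go through its $K$ receivers in order. Match each one, if possible, by a strong cross link to a transmitter not yet matched in that state. Each receiver other than the last $\lceil K^{3/4}\rceil$ has at least $K^{3/4}$ candidates, so it fails with probability at most $\exp(-pK^{1/4})$. By Markov's inequality, with high probability at most a fraction $K^{-1/8}$ of all receivers are unmatched. Call a channel \emph{regular} if this holds together with \eqref{eq:mix}.

Consider a sequence of regular channels with $K\to\infty$, and inputs as in \eqref{eq:fano}. Let $\langle\cdot\rangle$ denote the average over matched receivers $r$. Inside such an average, $i=i(r)$, $j$ is the transmitter matched to $r$, and $h=h_{rj}$. For a quantity of size $O(nL)$ that depends only on $i$ or only on $j$, this average equals the average over all users up to $o(nL)$. By F2 and F3,
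\[
\rho_i\le I_{X_i+W_r}(P)-I_{W_r}(P),\qquad I_{X_i+W_r}(P)\le nL+o(nL),
\]
and, because the link is strong,
\[
I_{W_r}(P)\ge I_{hX_j}(P)\ge I_{X_j}(P)-o(nL)\ge\rho_j-o(nL).
\]
Averaging gives $\Csum\le(1+o(1))KL/2$. This completes Theorem \ref{thm:threshold}(a).

For (b), let $K^2J/\lambda\to\infty$ along the sequence, so that $\Lambda=o(K)$. Suppose that $\Csum\ge(1-o(1))KL/2$. We derive a contradiction. All the inequalities just displayed must now be tight on average. Thus
\begin{equation}\label{eq:tight}
\langle I_{X_j}(P)\rangle=\tfrac12nL+o(nL),\qquad\langle I_{X_i+W_r}(P)\rangle=nL+o(nL),
\end{equation}
and, by the monotonicity in F3,
\begin{equation}\label{eq:same}
\langle I_{W_r}(S)-I_{hX_j}(S)\rangle=o(nL)\quad\text{uniformly for }0<S\le P\Id .
\end{equation}

Apply Lemma \ref{lem:balance} with $\theta=0.8K$. Let $k=\max\{10,\lceil2/\gamma\rceil\}$ and $u=\lfloor\ell/k\rfloor$. For $1\le m\le k$, define a block of levels and its mean activity by
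\[
\mathcal B_m=\{(m-1)u,\ldots,mu-1\},\qquad M_m=\frac1{Ku}\sum_j\sum_{v\in\mathcal B_m}\Gamma_j(v).
\]
Then $0\le M_m\le\Id$, and \eqref{eq:balance} gives
\begin{equation}\label{eq:avg}
M_1+\cdots+M_k\le(0.8+o(1))\,k\,\Id .
\end{equation}

\emph{Step 1: A direction active in one block is full in the next.} We claim that
\begin{equation}\label{eq:next}
\tr\big((\Id-M_{m+1})M_m\big)=o(n),\qquad1\le m<k .
\end{equation}
Use Lemma \ref{lem:mix} with $F_j=\Gamma_j$ on $\mathcal B_m$ and $F_j=0$ elsewhere. Let $t+b\in\mathcal B_{m+1}$, and put $G_r(t)=\sum_{j\ne i(r)}F_j(t+b-a_{rj})$. No nonzero term arises from reduction modulo $\ell$, since $t+b-a_{rj}+\ell>mu$. So Theorem \ref{thm:fill} applies to $\widehat W_r$, with the other users placed in $V_0$, and gives
\[
\tr\big(Q_{\widehat W_r}(\beta^t)G_r(t)\big)\le3K^{3/4}n .
\]
Each $v\in\mathcal B_m$ equals $t+b-a$ for some $0\le a\le2u-1\le\gamma\ell-1$. Hence
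\[
G_r(t)-D_r(t+b)\ge\frac{pu}{\ell}(KM_m-\Id).
\]
By \eqref{eq:mix}, the average of $\|D_r(t+b)\|_F^2$ over all $r$ and these $u$ values of $t$ is at most $\Lambda^2n$. It follows that the same average of $\tr(Q_{\widehat W_r}(\beta^t)M_m)$ is $O((K^{3/4}+\Lambda)n/K)=o(n)$.

We transfer this from the interference to a single user. For a random vector $V$, let
\[
\Psi(V)=\int_{\beta^{mu}}^{\beta^{(m+1)u}}\tr\big(Q_{\widehat V}(s)M_m\big)\frac{ds}s .
\]
By F4,
\begin{equation}\label{eq:sandwich}
\tfrac12Q_{\widehat V}(\beta^t)\le Q_{\widehat V}(s)\le2Q_{\widehat V}(\beta^{t+1})\quad\text{for }\beta^t\le s\le\beta^{t+1}.
\end{equation}
Since $b=o(\ell)$, the upper bound in \eqref{eq:sandwich} gives $\langle\Psi(W_r)\rangle=o(n\ell)$. Since $Q_{h\widehat X_j}\ge Q_{\widehat W_r}$ and $M_m\le\Id$, F1 gives
\[
\Psi(hX_j)-\Psi(W_r)\le2\big(I_{W_r}(PT)-I_{hX_j}(PT)\big),
\]
whose average is $o(n\ell)$ by \eqref{eq:same}. Also $|\Psi(X_j)-\Psi(hX_j)|\le n\log(1/h^2)=o(n\ell)$. Thus $\langle\Psi(X_j)\rangle=o(n\ell)$, and the lower bound in \eqref{eq:sandwich} proves \eqref{eq:next}.

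\emph{Step 2: The first block is empty.} For $0\le A,B\le\Id$ we have $\|AB\|_F^2=\tr(A^2B^2)\le\tr(AB)$. Write $\approx$ for equality up to $o(\sqrt n)$ in the Frobenius norm. Then \eqref{eq:next} implies $M_{m+1}M_m\approx M_m$. In particular $M_2M_1\approx M_1$. If $M_mM_1\approx M_1$, then
\[
M_{m+1}M_1\approx M_{m+1}M_mM_1\approx M_mM_1\approx M_1 .
\]
Hence $\tr(M_mM_1)=\tr M_1+o(n)$ for $2\le m\le k$. Taking the trace of \eqref{eq:avg} against $M_1$ gives $(k-1)\tr M_1\le0.8k\tr M_1+o(n)$. Since $k\ge10$, we conclude that $\tr M_1=o(n)$.

\emph{Step 3: The contradiction.} Put $S=\beta^uT$. By Step 2, \eqref{eq:up}, and $I_{X_j}(T)\le n$, the average of $I_{X_j}(S)$ over all users is $o(nL)$. By \eqref{eq:same} and F3, $\langle I_{X_i+W_r}(S)\rangle=o(nL)$ as well. For large $P$ we have $S+\Id\le P\Id$, so F2 gives
\[
I_{X_i+W_r}(P)\le I_{X_i+W_r}(S)+\tfrac n2\log(1+K)+nL-\tfrac12\log\det(\Id+S).
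\]
Comparing with \eqref{eq:tight}, we get $\log\det(\Id+\beta^uT)=o(nL)$. Thus all but $o(n)$ eigenvalues of $T$ are at most $\beta^{-u/2}$, and $\tr T=o(n)$. Now \eqref{eq:balance} and \eqref{eq:down} give
\[
\frac1K\sum_jI_{X_j}(P)\ge\frac1K\sum_jI_{X_j}(PT)\ge\frac{1-\beta^{-1}}{2K}\sum_j\sum_{v=0}^{\ell-1}\tr\Gamma_j(v)=(0.8-o(1))\frac{1-\beta^{-1}}{\log\beta}\,nL .
\]
For $1<\beta\le2$ we have $(1-\beta^{-1})/\log\beta>0.72$. The right side therefore eventually exceeds $0.57\,nL$, which contradicts \eqref{eq:tight}.

Consequently there are $\epsilon_0>0$ and $N_0$, depending only on $\gamma$ and $p$, such that $\Csum\le(1-2\epsilon_0)KL/2$ for every regular channel with $K\le\log P$ and $\min\{K,K^2J/\lambda\}\ge N_0$. Otherwise we could select a sequence of the kind just excluded. Channels are regular with high probability, so (b) holds for $K\le\log P$.

If $K>\log P$, partition the users into groups of sizes between $\lfloor\frac12\log P\rfloor$ and $\log P$. Deleting the links between groups cannot decrease the sum capacity, because a receiver can simulate the deleted interference. By Markov's inequality, the fraction of users in groups that are not regular tends to zero in probability. Each such user has rate at most $\frac12\log(1+P)$, and the regular groups obey the bound above. Hence $\Csum\le(1-\epsilon_0)KL/2$ with high probability, which completes the proof of Theorem \ref{thm:threshold}.

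\begin{thebibliography}{99}
\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.
\bibitem{RIA} A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment,'' arXiv preprint, Jan. 2010.
\bibitem{WSV} Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, 2015.
\bibitem{SB} D.~Stotz and H.~B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' arXiv:1506.01866.
\bibitem{GJW} T.~Gou, S.~A. Jafar, and C.~Wang, ``On the degrees of freedom of finite state compound wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, 2011.
\bibitem{MA} M.~A. Maddah-Ali, ``On the degrees of freedom of the compound MISO broadcast channels with finite states,'' in \emph{Proc. IEEE ISIT}, 2010.
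\bibitem{LO} C.~T. Li and A.~\"Ozg\"ur, ``Channel diversity needed for vector space interference alignment,'' arXiv:1402.5326.
\bibitem{GTY} L.~Grokop, D.~N.~C. Tse, and R.~D. Yates, ``Interference alignment for line-of-sight channels,'' arXiv:0809.3035.
\bibitem{NM} U.~Niesen and M.~A. Maddah-Ali, ``Interference alignment: From degrees of freedom to constant-gap capacity approximations,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, 2013.
\bibitem{OEN} O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.
\bibitem{EO} R.~Etkin and E.~Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695.
\bibitem{DJ} A.~G. Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.
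\bibitem{ETW} R.~Etkin, D.~N.~C. Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.
\bibitem{Ho} M.~Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$,'' arXiv:1503.09043.
\bibitem{AR} N.~Alon and Y.~Roichman, ``Random Cayley graphs and expanders,'' \emph{Random Structures Algorithms}, vol.~5, 1994.
\bibitem{LZ} A.~Lubotzky and E.~Zelmanov, ``Dimension expanders,'' \emph{J. Algebra}, vol.~319, 2008.
\bibitem{Ba} F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, 1998.
\bibitem{Fo} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
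\bibitem{PV} D.~P. Palomar and S.~Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~1, 2006.
\bibitem{Ve} R.~Vershynin, \emph{High-Dimensional Probability}, 1st ed. Cambridge University Press, 2018.
\bibitem{Bl} N.~M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~2, 1965.
\end{thebibliography}

\end{document}
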